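\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\alg}{\textsc{Alg}}
\newcommand{\opt}{\textsc{Opt}}

\title{The Exact Price of Pacing over Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman, Liu, Mao, Schneider and Xue showed that adversarial Bandits with Knapsacks admits no-regret learning against a benchmark that spends at most a $1/n$ fraction of the budget in each of $n$ windows. Their lower bound on the regret comes from a random walk. We ask what the worst instance really is, and exactly what it costs.

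Let $B$ be the budget, $T$ the horizon, and $\alpha$ the largest reward-to-cost ratio. When $B=o(T)$ and the windows are long enough that pacing costs more than learning, we show that the minimax regret is
\[
(1+o(1))\cdot \alpha B\cdot e^{-n}n^n/n!
\]
for every $n$. The optimal Lagrange multiplier is a Poisson tail probability. We also determine the whole trade-off between competitive ratio and additive regret, and show that at $B=T/2$ the regret for large $n$ is half of this formula. The same method gives the exact regret against the bottleneck version of the Earth Mover's Distance benchmark. It also gives the exact competitive ratio of fractional AdWords with flexible daily budgets, for every number of days and every overspending limit.
\end{abstract}

\noindent\textbf{Keywords:} Bandits with Knapsacks $\cdot$ Budget Pacing $\cdot$ Minimax Regret

\section{Introduction}

In the Bandits with Knapsacks (BwK) problem \citep{BKS18}, a learner picks one action in each of $T$ rounds, collects its reward, and pays its cost out of a budget $B$. When an adversary sets the rewards and costs, the learner cannot know whether money is worth more now or later. \citet{ISSS22} turned this ``spend or save'' dilemma into a linear lower bound on regret, and showed that the optimal competitive ratio is logarithmic.

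\citet{BLMSX25} recovered sublinear regret by requiring the benchmark to pace its spending. Their central example is \emph{pacing over windows}. Time is cut into $n$ windows of length $w$, and in each window the benchmark plays the best fixed distribution that spends at most $B/n$. They prove that the regret is $\tilde\Theta(T/\sqrt w+\sqrt{wT})$ in the worst case over budgets. The first term is the cost of learning and the second is the cost of pacing. To force the second term, they take $B=T/2$, let the benchmark choose between the two halves of each window, and let the reward-to-cost ratio follow a random walk.

Is this the worst that an adversary can do, and what is the exact price of the benchmark? Orders of growth say little in the natural applications, where $n$ is the number of days in a week or a month. An advertiser can also afford only a small share of the available impressions, and $\sqrt{wT}=T/\sqrt n$ exceeds the entire budget once $B<T/\sqrt n$. We show that in this regime the question has a closed-form answer.

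\subsection{Benchmark and Results}

Let $\opt$ be the window benchmark, and suppose that rewards are at most $\alpha$ times costs. For $q\ge1$, the \emph{$q$-regret} is $\opt-q\,\EE[\alg]$. Let $\Gamma_n$ be a sum of $n$ independent exponential variables of mean $1$, and put
\[
\gamma_n(q)=\EE\,(\Gamma_n/n-q)^+,\qquad \gamma_n=\gamma_n(1)=\frac{e^{-n}n^n}{n!}\sim\frac1{\sqrt{2\pi n}} .
\]

\smallskip\noindent{\bf Theorems \ref{thm:upper} and \ref{thm:lower} (restated, informal).}
With bandit feedback on an action set $A$, the algorithm \texttt{LagrangianPoisson} has $q$-regret at most
\[
\alpha B\,\gamma_n(q)+\tilde O\big(q\alpha\sqrt{|A|nB}\big).
\]
When $B=o(T)$, no algorithm improves the leading term, even with only two actions and even if it sees each round before acting.
\smallskip

The price of pacing is therefore $36.8\%$ of $\alpha B$ for one window, $14.9\%$ for seven, and $7.3\%$ for thirty. One formula covers both earlier phenomena. For $n=1$ it reads $\gamma_1(q)=e^{-q}$, which is the logarithmic competitive ratio. For $q=1$ it gives the $1/\sqrt n$ rate of \citet{BLMSX25}, with $B$ in place of $T$.

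The algorithm is primal-dual, like theirs, but it does not update the multiplier by gradient descent. For $q=1$, the multiplier is essentially $\alpha$ times the probability that a Poisson variable is smaller than the number of remaining windows. The mean of that variable is the remaining budget, measured in units of $B/n$.

The assumption $B=o(T)$ cannot be dropped. At the budget used by \citet{BLMSX25}, their two-way choice turns out to be asymptotically the worst case.

\smallskip\noindent{\bf Theorem \ref{thm:half} (restated, informal).}
For $B=T/2$ and many long windows, the minimax regret is $(1+o(1))\,\alpha\sqrt{wT/(32\pi)}$, which is half of $\alpha B\gamma_n$.
\smallskip

For fixed $B/T\in(0,1/2)$, our bounds determine the constant only to within a factor of two.

We give two further applications. In the first, the benchmark has no windows, and may move each unit of a sub-pacing spending pattern by at most $h$ rounds. This is the bottleneck version of the Earth Mover's Distance (EMD).

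\smallskip\noindent{\bf Theorem \ref{thm:bottleneck} (restated, informal).}
In online allocation, the minimax $q$-regret against this benchmark is at most $\alpha B\gamma_n(q)$, where $n=T/(2h+1)$. This is asymptotically tight when $B=o(T)$ and $h\to\infty$.
\smallskip

The second is AdWords over $n$ days. The benchmark obeys daily budgets. The algorithm may spend $\delta$ daily budgets in a day, but only $n$ in total \citep{KU26}.

\smallskip\noindent{\bf Theorem \ref{thm:adwords} (restated, informal).}
For all $n$ and $\delta$, the optimal competitive ratio is
\[
\inf_N\ \frac{\EE\min\{n,\sum_{k\le N}\min(Z_k,\delta)\}}{\EE N},
\]
where the $Z_k$ are independent exponentials of mean $1$ and $N\in\{1,\dots,n\}$ ranges over their stopping times.

\section{Related Work}

\subsection{Bandits with Knapsacks}

The benchmark, the assumption on $\alpha$, and the idea of pricing the budget by a martingale in the lower bound come from \citet{BLMSX25}. In later work, the same authors \citep{BLMSX26} consider $F$ experts whose cumulative spending stays within $D$ of a plan. They obtain regret $O(D\sqrt{\log F})$ in online allocation and $O((D+\sqrt T)\sqrt{\log F})$ in full-information learning, and both rates are optimal up to constant factors. \citet{SCMGK25} compete with strategies that follow a spending plan, and \citet{LDPSM19} use window constraints in online convex optimization. These works determine rates. To our knowledge, neither the leading constant nor the trade-off in $q$ was known for these benchmarks with several windows.

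\subsection{Online Trading and Martingale Inequalities}

The case $n=1$ is essentially one-way trading, where the logarithmic ratio \citep{EFKT01} and the regret constant $1/e$ \citep{WWLZ16} are known. Our hard instance is modeled on the martingales that maximize an expected maximum \citep{DG78}. Gaussian constants like that of Theorem~\ref{thm:half} arise in the maximal variation of bounded martingales \citep{MZ77,DeM10}. The constant $\gamma_n$ is familiar from stochastic problems, through the correlation gap of uniform matroids \citep{Yan11}.

\subsection{Online Matching}

For one day, the AdWords ratio is $1-1/e$ \citep{KVV90,MSVV07}. Smoothing a concave objective by an exponential variable, as in \eqref{eq:smooth} below, is a form of the differential-equation method of \citet{DJ12}. We iterate it across windows.

The flexible-budget model is that of \citet{KU26}, who show that $1-e^{-\delta}$ is the optimal ratio when the limit on total spending is removed. We claim no novelty for the limit $n\to\infty$, or for instances in which the benchmark exhausts every daily budget. Our contribution there is the exact ratio over all instances for each finite $n$, which to our knowledge is new.

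\section{Bandits with Knapsacks over Windows}

\subsection{Problem Formulation and Assumptions}

The finite action set $A$ contains a null action $\perp$ of cost zero. An oblivious adversary fixes costs $c_t(a)\in[0,1]$ and rewards $0\le r_t(a)\le\alpha c_t(a)$. The parameter $\alpha>0$ only sets the scale of rewards. We extend $r_t$ and $c_t$ linearly to distributions $x\in\Delta(A)$. The learner may never spend more than $B\le T$, and $\alg$ is her total reward. Write $\rho=B/T$.

In the \emph{bandit model}, she draws an action $a_t$ and sees only its reward and cost. In the \emph{allocation model}, she first sees $r_t$ and $c_t$, and then chooses $x_t\in\Delta(A)$, earns $r_t(x_t)$, and pays $c_t(x_t)$. Our lower bounds hold in both models.

\subsection{The Window Benchmark and the Poisson Potential}

Let $T=nw$ with $w\ge2$, let $W_k=\{(k-1)w+1,\dots,kw\}$, and let $b=B/n$. The benchmark is
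\[
\opt=\sum_{k=1}^n\max_{x\in\Delta(A)}\Big\{\sum_{t\in W_k}r_t(x):\sum_{t\in W_k}c_t(x)\le b\Big\}.
\]
Throughout, $Z,Z_1,Z_2,\dots$ are independent exponentials of mean $1$, $\Gamma_j=Z_1+\dots+Z_j$, and $H_m=\sum_{j\le m}1/j$. If $f$ is Lipschitz, then $F(u)=\EE f(u+Z)=e^u\int_u^\infty e^{-v}f(v)\,dv$ is continuously differentiable and satisfies
\begin{equation}\label{eq:smooth}
F-F'=f .
\end{equation}
Fix $q\ge1$ and define $\Phi_j(u)=\EE\,(u+\Gamma_j-qn)^+$ for $j=0,\dots,n$.

\begin{lemma}\label{lem:phi}
Each $\Phi_j$ is convex and nonnegative, and $\Phi_n(0)=n\gamma_n(q)$. For $j\ge1$,
\[
\Phi_j'(u)=\PP[\Poi((qn-u)^+)<j]\qquad\text{and}\qquad\Phi_j-\Phi_j'=\Phi_{j-1}.
\]
Moreover, $\gamma_n(q)\le \frac{e^{-n}n^n}{n!}\,e^{-n(q-1-\ln q)}$, with equality at $q=1$.
\end{lemma}

\begin{proof}
View $\Gamma_j$ as the $j$th arrival of a Poisson process. Then $\Phi_j'(u)=\PP[\Gamma_j>qn-u]$ is the stated probability, and the recursion is \eqref{eq:smooth}. Let $P\sim\Poi(qn)$ count the arrivals by time $qn$. By memorylessness,
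\[
n\gamma_n(q)=\EE(n-P)^+\le\EE[(qn-P)\mathbf 1\{P<n\}]=n\,\PP[P=n],
\]
with equality at $q=1$. Evaluating $\PP[P=n]$ finishes the proof.
\end{proof}

By Stirling's formula, $1/(e\sqrt n)\le\gamma_n\le1/\sqrt{2\pi n}$.

\subsection{Benchmark and Fair Prices}

The next lemma builds a hard instance from any random spending pattern. It adds up the amounts that the benchmark is \emph{expected} to spend in each round, given what is known at that time.

\begin{lemma}\label{lem:fair}
Let $(\cF_t)$ be a filtration on a finite probability space, and let $c_t$ be $\cF_t$-measurable. Let $x^*$ be a random strategy, not necessarily adapted. Put
\[
\Xi=\sum_t\EE[c_t(x_t^*)\mid\cF_t],\qquad r_t(a)=\alpha\, c_t(a)\,\PP[\Xi>qB\mid\cF_t].
\]
Then every algorithm satisfies $\EE[\sum_t r_t(x_t^*)-q\alg]\ge\alpha\,\EE(\Xi-qB)^+$.
\end{lemma}

\begin{proof}
Let $I=\mathbf 1\{\Xi>qB\}$. We have $\EE[\EE[I\mid\cF_t]\,c_t(x^*_t)]=\EE[I\,\EE[c_t(x_t^*)\mid\cF_t]]$, so $x^*$ earns $\alpha\EE[I\Xi]$. Fix the random seed of the algorithm. Its payment $z_t$ in round $t$ is then $\cF_t$-measurable, so it earns $\alpha\EE[I\sum_tz_t]\le\alpha B\,\EE I$.
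\end{proof}

This suggests where the exponentials come from. Suppose the benchmark spends its whole window budget at one unpredictable moment. The window then contributes $b$ times the cumulative hazard of that moment to $\Xi$, and the cumulative hazard of a continuous random time is exponential. Appendix~\ref{app:lower} makes this precise.

\section{Algorithm \texttt{LagrangianPoisson}}

The primal player is mirror descent with the log-barrier regularizer \citep{FLLST16,WL18}. We use the following standard guarantee, which is proved in Appendix~\ref{app:primal}.

\begin{lemma}\label{lem:primal}
For every $\eta\in(0,1/2]$ there is a bandit algorithm $\alg_P$ for $w$ rounds with the following property. If each loss vector $\ell_t\in[-1,1]^A$ is determined before $a_t$ is drawn, then every fixed $x\in\Delta(A)$ satisfies
\[
\EE\sum_t(\ell_t(a_t)-\ell_t(x))\le\frac{|A|\ln w}\eta+2+\eta\,\EE\sum_t\ell_t(a_t)^2 .
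\]
\end{lemma}

\begin{algorithm}[h]
\caption{\texttt{LagrangianPoisson}}
\DontPrintSemicolon
\KwIn{budget $B$, number of windows $n$, window length $w$, bound $\alpha$, ratio $q\ge1$}
$y_0\gets0$, $\eta\gets\min\{1/2,\sqrt{|A|n\ln w/B}\}$\;
\For{$k=1,\dots,n$}{
Restart $\alg_P$\;
\For{$t\in W_k$}{
$\lambda_t\gets\alpha\,\PP[\Poi(q(B-1-y_{t-1})^+/b)\le n-k]$\;
\eIf{$y_{t-1}\ge B-1$}{Play $a_t=\perp$\;}{Play $a_t$ drawn by $\alg_P$, and feed it the loss $(\lambda_tc_t(a_t)-r_t(a_t))/\alpha$\;}
$y_t\gets y_{t-1}+c_t(a_t)$\;
}}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In the bandit model, \texttt{LagrangianPoisson} never exceeds the budget, and
\[
\opt-q\,\EE[\alg]\le\alpha B\gamma_n(q)+q\alpha\big(2\sqrt{|A|nB\ln w}+3n+1\big).
\]
\end{theorem}

\noindent\textbf{Remark.} Choose $q$ with $q-1-\ln q=(\ln B)/(2n)$. By Lemma~\ref{lem:phi}, the first term is then at most $\alpha\sqrt B$. Up to the cost of learning, the competitive ratio is thus $1+O(\sqrt{(\ln B)/n}+(\ln B)/n)$. In particular, logarithmically many windows suffice for a constant ratio.

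\begin{proof}
Feasibility is immediate, since costs are at most $1$. If $|A|n\ln w\ge B/4$, the bound follows from $\opt\le\alpha B$, so assume otherwise.

\emph{The dual player.} Put $u_t=q(y_t+1)/b$. Fix a window $W_k$, and write $\Phi=\Phi_{n-k+1}$, $u^-=u_{(k-1)w}$ and $u^+=u_{kw}$. By Lemma~\ref{lem:phi}, $\lambda_t=\alpha\Phi'(u_{t-1})$ on $W_k$. Convexity and $c_t(a_t)\le1$ give
\[
\alpha b\,(\Phi(u_t)-\Phi(u_{t-1}))\le q\alpha\,c_t(a_t)\Phi'(u_t)\le q\lambda_tc_t(a_t)+q\alpha(\Phi'(u_t)-\Phi'(u_{t-1})).
\]
Sum over the window and use $0\le\Phi'\le1$. Since also $\lambda_t\le\alpha\Phi'(u^+)$ on $W_k$,
\begin{align}
b\max_{t\in W_k}\lambda_t-q\sum_{t\in W_k}\lambda_tc_t(a_t)
&\le\alpha b\,\big(\Phi'(u^+)-\Phi(u^+)+\Phi(u^-)\big)+q\alpha\notag\\
&=\alpha b\,\big(\Phi_{n-k+1}(u^-)-\Phi_{n-k}(u^+)\big)+q\alpha.\label{eq:window}
\end{align}
The right-hand side telescopes over $k$. We have $\Phi_0\ge0$ and $\Phi_n(u_0)\le n\gamma_n(q)+q/b$. The benchmark strategy $x^*$ spends at most $b$ in each window, so on every run
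\begin{equation}\label{eq:dual}
\sum_t\lambda_tc_t(x_t^*)-q\sum_t\lambda_tc_t(a_t)\le\alpha B\gamma_n(q)+q\alpha(n+1).
\end{equation}

\emph{The primal player.} Let $L_t(x)=r_t(x)-\lambda_tc_t(x)$. Apply Lemma~\ref{lem:primal} in each window, with $\ell_t=-L_t/\alpha$ while $y_{t-1}<B-1$ and $\ell_t=0$ afterwards. In the latter rounds $\lambda_t=\alpha$, so $L_t(x)\le0=L_t(a_t)$ for all $x$. In all rounds $|\ell_t(a_t)|\le c_t(a_t)\le1$, so $\sum_t\ell_t(a_t)^2\le B$. Hence every deterministic strategy $x$ that is constant on windows satisfies
\[
\EE\sum_tL_t(x_t)\le\EE\sum_tL_t(a_t)+\alpha R,\qquad R=2\sqrt{|A|nB\ln w}+2n.
\]
Add this inequality for $x^*$ to $q-1$ times the inequality for the null strategy. This gives
\[
\opt-q\,\EE[\alg]\le\EE\Big[\sum_t\lambda_tc_t(x_t^*)-q\sum_t\lambda_tc_t(a_t)\Big]+q\alpha R,
\]
and \eqref{eq:dual} completes the proof.
\end{proof}

We now show that the leading term is optimal. The proof is in Appendix~\ref{app:lower}.

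\begin{theorem}\label{thm:lower}
Let $m\ge2$. Suppose that either (i) $|A|\ge m+1$ and $w\ge m\lceil b\rceil$, or (ii) $|A|\ge2$ and $w\ge m^{2m}\lceil b\rceil$. Then for every $q\ge1$ and every algorithm there is an instance with
\[
\opt-q\,\EE[\alg]\ge\alpha B\Big(\gamma_n(q)-\sqrt{H_m/(mn)}\Big).
\]
\end{theorem}

\begin{corollary}
Let $|A|\ge2$, $B=o(T)$ and $|A|n^2\ln T=o(B)$. Then the minimax regret in the bandit model is $(1+o(1))\,\alpha Be^{-n}n^n/n!$. If $n$ and $q$ are fixed, the minimax $q$-regret is $(1+o(1))\,\alpha B\gamma_n(q)$.
\end{corollary}

\begin{proof}
The second term in Theorem~\ref{thm:upper} is $o(q\alpha B/\sqrt n)$. Since $w/\lceil b\rceil\to\infty$, Theorem~\ref{thm:lower}(ii) applies with $m\to\infty$. Finally, $\gamma_n\ge1/(e\sqrt n)$.
\end{proof}

\section{Applications of the Poisson Potential}

\subsection{Bottleneck Earth Mover's Distance}

The EMD benchmark of \citet{BLMSX25} bounds the total distance by which a sub-pacing pattern is moved. Here we bound the largest distance. Call a strategy $x\in\Delta(A)^T$ \emph{$h$-paced} if there is a plan $\pi:[T]^2\to\mathbb R_{\ge0}$ with
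\[
\sum_t\pi(s,t)\le\rho,\qquad\sum_s\pi(s,t)=c_t(x_t),\qquad\pi(s,t)=0\ \text{ if }|s-t|>h.
\]
Let $\opt^h$ be the largest reward of an $h$-paced strategy. For strategies that spend the whole budget, the monotone plan shows that being $h$-paced is the same as keeping cumulative spending within $\rho h$ of uniform pacing. This is the Kolmogorov condition of \citet{BLMSX26}, applied here to the class of all strategies.

\begin{theorem}\label{thm:bottleneck}
Let $w=2h+1$ and $T=nw$. In the allocation model, a deterministic algorithm guarantees $\opt^h-q\alg\le\alpha B\gamma_n(q)$. If $w/\lceil b\rceil\to\infty$, every algorithm has $\opt^h-q\,\EE[\alg]\ge\alpha B(\gamma_n(q)-o(n^{-1/2}))$ on some instance with two actions.
\end{theorem}

\begin{proof}
The lower bound is in Appendix~\ref{app:lower}. For the upper bound, we keep $w$ accounts, one for each residue modulo $w$. (The warm-up example of \citep{BLMSX26} also splits rounds by residue.) Account $j\in[w]$ owns the $n$ sources $s=j+(k-1)w$, $k\in[n]$. Its $k$th window is $[s-h,s+h]\cap[T]$, with the first and last windows extended so that its windows partition $[T]$. The account has a load $u_j$, initially $0$.

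Ignore the budget for now. In round $t$, let $\phi_j=\Phi_{n-k+1}$ if $t$ lies in the $k$th window of account $j$. Choose $x_t\in\Delta(A)$ and $z\in\mathbb R^w_{\ge0}$ with $\sum_jz_j=c_t(x_t)$ to maximize
\[
r_t(x_t)-\frac{\alpha\rho}q\sum_j\phi_j(u_j+qz_j/\rho).
\]
Then increase each $u_j$ by $qz_j/\rho$. This is a differentiable concave program with linear constraints. It therefore has a multiplier $\lambda_t$ such that $x_t$ maximizes $r_t(x)-\lambda_tc_t(x)$ and, at the new loads, $\lambda_t\le\alpha\phi_j'(u_j)$ for all $j$, with equality if $z_j>0$.

Let $x^*$ be $h$-paced with plan $\pi$. Consider the $k$th window of account $j$. Let $s$ be its source, let $\Phi=\Phi_{n-k+1}$, and let $u^-$ and $u^+$ be its initial and final loads. Then $\sum_t\lambda_t\pi(s,t)\le\alpha\rho\Phi'(u^+)$. By convexity, the sum of $q\lambda_tz_j$ over this window is at least $\alpha\rho(\Phi(u^+)-\Phi(u^-))$. We telescope as in \eqref{eq:window} and sum over accounts. With $y=\sum_tc_t(x_t)$ and with $u_j$ the final loads,
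\[
\sum_t\lambda_t\big(c_t(x_t^*)-qc_t(x_t)\big)\le\alpha\rho\sum_j\big(n\gamma_n(q)-(u_j-qn)^+\big)\le\alpha B\gamma_n(q)-q\alpha(y-B)^+.
\]
Comparison with $\perp$ shows that $r_t(x_t)-\lambda_tc_t(x_t)\ge0$. Hence $r_t(x_t^*)-\lambda_tc_t(x^*_t)\le q(r_t(x_t)-\lambda_tc_t(x_t))$, and so
\[
\opt^h-q\Big(\sum_tr_t(x_t)-\alpha(y-B)^+\Big)\le\alpha B\gamma_n(q).
\]
The actual algorithm follows $x_t$ until the budget is exhausted, mixing with $\perp$ in the last such round. This loses at most $\alpha(y-B)^+$.
\end{proof}

\subsection{AdWords with Flexible Daily Budgets}

Advertiser $i$ has a daily budget $b_i$. Over $n$ days, queries arrive one at a time, each with bids $\beta_i\ge0$. The algorithm immediately divides a query into fractions $x_i$ with $\sum_ix_i\le1$, which adds $\beta_ix_i$ to the load of advertiser $i$. Fix $\delta\in[1,\infty]$. If the load of $i$ on day $k$ is $b_iz_{ik}$, the revenue is
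\[
\alg=\sum_ib_i\min\Big\{n,\sum_k\min(z_{ik},\delta)\Big\}.
\]
The benchmark $\opt$ is the largest total load of an offline allocation that has $z_{ik}\le1$ for all $i$ and $k$.

Let $X_k=\min(Z_k,\delta)$ and $S_k=X_1+\dots+X_k$. Define
\[
\mu_{n,\delta}=\inf_N\frac{\EE\min\{n,S_N\}}{\EE N},
\]
where $N\in\{1,\dots,n\}$ ranges over the stopping times of $(X_k)$.

\begin{theorem}\label{thm:adwords}
A deterministic algorithm guarantees $\alg\ge\mu_{n,\delta}\opt$ on every instance. No randomized algorithm has a larger competitive ratio.
\end{theorem}

\begin{proof}
For a parameter $\mu$ and $u\ge0$, define
\begin{equation}\label{eq:V}
V_0(u)=-\min\{u,n\},\qquad V_j(u)=\max\{V_0(u),\ \mu+\EE V_{j-1}(u+X_1)\}.
\end{equation}
By induction, $V_j$ is convex, nonincreasing and $1$-Lipschitz, and $V_j\ge V_{j-1}$. By backward induction, $V_n(0)$ is the maximum of $\EE[\mu N-\min\{n,S_N\}]$ over stopping times $0\le N\le n$. Thus $V_n(0)=0$ if $\mu=\mu_{n,\delta}$, and $V_n(0)>0$ if $\mu>\mu_{n,\delta}$.

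\emph{The algorithm.} Take $\mu=\mu_{n,\delta}$. Consider a day on which $j$ days remain, including the current one. Let $u_i$ be the sum of $\min(z_{ik},\delta)$ over earlier days. Define
\[
f_i(z)=V_{j-1}(u_i+\min(z,\delta)),\qquad F_i(z)=\EE f_i(z+Z),\qquad\psi_i=-F_i'=f_i-F_i,
\]
where the last equality is \eqref{eq:smooth}. Both $f_i$ and $F_i$ are convex and nonincreasing, so $\psi_i$ is nonnegative and nonincreasing. Let $b_iz_i$ be the load of $i$ so far today. The algorithm divides each query so as to minimize the new value of $\sum_ib_iF_i(z_i)$.

Suppose the benchmark divides the query as $x^*$ and the algorithm as $x$. By convexity and first-order optimality, the sum decreases by at least
\[
\sum_i\beta_ix_i\psi_i(z_i)\ge\sum_i\beta_ix_i^*\psi_i(z_i),
\]
evaluated at the new loads. From now on let $z_i$ denote the value at the end of the day, and let $b_io_i$ be the benchmark's load that day, so that $o_i\in[0,1]$. Since $\psi_i$ is nonincreasing, summing over queries gives
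\[
\sum_ib_i\big(F_i(0)-F_i(z_i)\big)\ge\sum_ib_io_i\psi_i(z_i).
\]
We combine this with $f_i=F_i+\psi_i$ and $\psi_i(z_i)\le\psi_i(0)=f_i(0)-F_i(0)$:
\begin{align*}
\sum_ib_i\big(\mu o_i+f_i(z_i)\big)
&\le\sum_ib_i\big(\mu o_i+F_i(0)+(1-o_i)\psi_i(z_i)\big)\\
&\le\sum_ib_i\big(o_i(\mu+F_i(0))+(1-o_i)f_i(0)\big)\ \le\ \sum_ib_iV_j(u_i).
\end{align*}
The last step uses $\mu+F_i(0)\le V_j(u_i)$ and $f_i(0)=V_{j-1}(u_i)\le V_j(u_i)$. Now $f_i(z_i)$ is the value of $V_{j-1}$ at the updated $u_i$. Telescoping over days gives $\mu\opt-\alg\le\sum_ib_iV_n(0)=0$.

\emph{Optimality.} Take $\mu>\mu_{n,\delta}$. Let $G$ be uniform on $[m]$, and let $\xi(g)=\sum_{j\le g}1/(m-j+1)$. By Lemma~\ref{lem:couple} in Appendix~\ref{app:lower}, $\xi(G)$ can be coupled with $Z$ so that $\EE|\xi(G)-Z|\le\sqrt{H_m/m}$. Replacing $X_1$ by $\min(\xi(G),\delta)$ in \eqref{eq:V} therefore changes $V_n(0)$ by at most $n\sqrt{H_m/m}$. So for large $m$ there is a stopping time $N\le n$ of independent uniform variables $G_1,\dots,G_n\in[m]$ with
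\begin{equation}\label{eq:stop}
\EE\min\Big\{n,\sum_{k\le N}\min(\xi(G_k),\delta)\Big\}<\mu\,\EE N.
\end{equation}

We nest upper-triangular instances \citep{KVV90}. Take $m^n$ advertisers with $b_i=1$, and give them hidden labels in $[m]^n$ by a uniformly random bijection. On day $k$, go through the prefixes $v\in[m]^{k-1}$ for which $N\ge k$. For each of them, present queries $j=1,\dots,m$ in order. Query $j$ has bid $m^{n-k}$ from every advertiser whose label $g$ starts with $v$ and has $g_k\ge j$, and bid zero from the others. Dividing it equally among the labels with $g_k=j$ shows that $\opt\ge m^n\EE N$.

The set of labels bidding on a query is either contained in or disjoint from the corresponding set of each earlier query. Given what the algorithm has seen, these labels are therefore uniformly permuted among the current bidders. Each label receives expected load at most $1/(m-j+1)$ from query $j$. So label $g$ has expected load at most $\xi(g_k)\mathbf 1\{k\le N(g)\}$ on day $k$. Revenue is concave and nondecreasing in the loads, so Jensen's inequality and \eqref{eq:stop} give $\EE[\alg]<\mu\opt$.
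\end{proof}

\noindent\textbf{Remark.} The ratio is the largest $\mu$ with $V_n(0)=0$, so it can be computed from \eqref{eq:V}. For $n=1$ it is $1-1/e$. For $n=2$ and $\delta\ge2$, put $\kappa=1-\mu$. The optimal rule continues when $X_1\ge2+\ln\kappa$, and the condition on $V_2(0)$ becomes $e^2\kappa+\ln\kappa=1$. Hence $\mu_{2,\delta}\approx0.701$. The rule $N=2$ gives the larger value $1-2e^{-2}\approx0.729$, so early stopping matters. In general,
\[
1-e^{-\delta}-n^{-1/2}\le\mu_{n,\delta}\le\min\{1-e^{-\delta},\,1-\gamma_n\}.
\]
The upper bounds come from $N=1$ and $N=n$. For the lower bound, let $\nu=\EE X_1=1-e^{-\delta}$. Wald's identities, Cauchy--Schwarz and Markov's inequality give $\EE S_N=\nu\EE N$ and
\[
\EE(S_N-n)^+\le\big(\EE(S_N-\nu N)^2\ \PP[S_N>n]\big)^{1/2}\le\EE N/\sqrt n.
\]

\appendix

\section{Complete Proofs of the Lower Bounds}\label{app:lower}

Let $G$ be uniform on $[m]$, and recall that $\xi(g)=\sum_{j\le g}1/(m-j+1)$.

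\begin{lemma}\label{lem:couple}
There is a coupling of $G$ with a mean-one exponential $Z$ such that $\EE[Z\mid G]=\xi(G)$ and $\EE(Z-\xi(G))^2=H_m/m$.
\end{lemma}

\begin{proof}
Let $Z$ be the $G$th smallest of $m$ independent exponentials that are independent of $G$. Then $Z$ is exponential. By memorylessness, given $G$ it is distributed as $\sum_{j\le G}Z_j/(m-j+1)$. Its conditional mean is $\xi(G)$. Its expected conditional variance is $\sum_j\PP[G\ge j]/(m-j+1)^2=H_m/m$.
\end{proof}

All our instances mark $m$ consecutive blocks of rounds, called \emph{slots}, in each window. Window $k$ has an independent uniform variable $G_k\in[m]$. In slot $j$ of window $k$, we let $\cF_t$ be generated by $G_1,\dots,G_{k-1}$ and $\min(G_k,j)$. We use $j=0$ before the first slot and $j=m$ after the last. Thus in slot $j$,
\begin{equation}\label{eq:hazard}
\PP[G_k=j\mid\cF_t]=\frac{\mathbf 1\{G_k\ge j\}}{m-j+1}.
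\end{equation}
Rewards are given by Lemma~\ref{lem:fair}. In each instance we will have $\Xi=b\sum_k\tilde\xi(G_k)$, where $\EE\tilde\xi(G)=1$ and $\|\tilde\xi(G)-\xi(G)\|_2\le\varepsilon$.

Couple each $G_k$ with $Z_k$ independently, as in Lemma~\ref{lem:couple}. Then $\Gamma_n-\Xi/b$ is a sum of independent centered terms. Its positive part has mean equal to half its mean absolute value, which is at most $\frac12\sqrt n\,(\sqrt{H_m/m}+\varepsilon)$. So by Lemma~\ref{lem:fair}, the $q$-regret on some realization is at least
\begin{equation}\label{eq:lb}
\alpha\,\EE(\Xi-qB)^+\ge\alpha B\Big(\gamma_n(q)-\frac{\sqrt{H_m/m}+\varepsilon}{2\sqrt n}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Actions not mentioned below have cost zero.

(i) Each slot has $\lceil b\rceil$ rounds. Action $j$ costs $b/\lceil b\rceil$ per round in slot $j$ and nothing elsewhere. The benchmark plays action $G_k$ throughout window $k$ and spends exactly $b$. By \eqref{eq:hazard}, $\tilde\xi=\xi$, so \eqref{eq:lb} applies with $\varepsilon=0$.

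(ii) Let $M=m^2$. Slot $j$ has $M^{j-1}\lceil b\rceil$ rounds, so the slots fit in a window. A single action costs $b/\lceil b\rceil$ per round in the slots $j\le G_k$ and nothing elsewhere. These costs are adapted. Throughout window $k$, the benchmark plays this action with probability $1/\sum_{j\le G_k}M^{j-1}$. It spends exactly $b$, so $\EE\tilde\xi(G)=1$.

At least a $1-1/M$ fraction of this spending falls in slot $G_k$. Hence the fraction in each slot $j\le G_k$ differs from $\mathbf 1\{G_k=j\}$ by at most $1/M$, and it is zero in later slots. By \eqref{eq:hazard}, $|\tilde\xi-\xi|\le m/M=1/m$. So \eqref{eq:lb} applies with $\varepsilon=1/m\le\sqrt{H_m/m}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bottleneck}]
Take $m=\lfloor(w/\lceil b\rceil)^{1/2}\rfloor$ and $g=m\lceil b\rceil$. Then $m\to\infty$ and $\beta:=2g/w\to0$, so eventually $2g\le h$. Each slot has $\lceil b\rceil$ rounds, and the first slot starts at the center of the window. The only non-null action costs $1$ in every round.

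The $w-2g$ sources within distance $h-g$ of the center can reach every slot. The benchmark spreads their budget $(1-\beta)b$ evenly over slot $G_k$. Every other source lies outside the slots and is spent in place. This strategy is $h$-paced, and $\tilde\xi=(1-\beta)\xi+\beta$. Since $\operatorname{Var}\xi(G)\le1$, \eqref{eq:lb} applies with $\varepsilon=\beta$.
\end{proof}

\section{Necessity of a Small Spending Rate}

When $\rho$ is constant, the benchmark cannot spend its window budget in a single short burst. This lowers the regret.

\begin{theorem}\label{thm:half}
Fix $\rho\in(0,1)$. Suppose that $n\to\infty$ and $|A|n^2\ln T=o(T)$. In the bandit model, the minimax regret is at most
\[
(1+o(1))\,\alpha\sqrt{\rho(1-\rho)\,wT/(8\pi)} .
\]
If $|A|\ge3$ and $2\lceil b\rceil\le w$, it is at least $(1-o(1))\,\alpha B\gamma_n/2$. In particular, for $B=T/2$, even $w$ and $|A|\ge3$, it is $(1+o(1))\,\alpha\sqrt{wT/(32\pi)}$.
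\end{theorem}

\begin{proof}
For the lower bound, use instance (i) of Appendix~\ref{app:lower} with $m=2$. Then $\xi(G)=1\pm\frac12$ with equal probabilities. Lemma~\ref{lem:fair} and the central limit theorem give regret at least $(1-o(1))\,\alpha\frac b2\sqrt{n/(2\pi)}$, as claimed.

For the upper bound, scale so that $\alpha=1$. We obtain the dual player by minimax duality, in the manner of \citet{AABR09}, and do not claim that it is efficient.

\emph{The dual game.} A \emph{price rule} maps $z_1,\dots,z_{t-1}\in\{0,1\}$ to $\lambda_t\in[0,1]$. Its opponent chooses $z\in\{0,1\}^T$, $\theta\in\{0,1\}$, and a vertex $c^*$ of the polytope $\mathcal C=\{c\in[0,1]^T:\sum_{t\in W_k}c_t=b\ \text{for all }k\}$. The rule pays
\[
\Pi=\sum_t\lambda_t(c_t^*-z_t)+\theta\Big(\sum_tz_t-B\Big).
\]
The rules form a finite-dimensional cube, and $\Pi$ is affine in the rule. By the minimax theorem, to bound the value of this game we may fix a distribution of $(z,\theta,c^*)$ and respond to it.

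Let $\cF_t$ be generated by $z_1,\dots,z_{t-1}$, and respond with $\lambda_t=\EE[\theta\mid\cF_t]$. Martingale increments are orthogonal, so
\[
\EE\sum_t(\theta-\lambda_t)z_t=\EE\sum_t(\lambda_{t+1}-\lambda_t)z_t\le\sqrt T.
\]
Put $d_t=c^*_t-\rho$ and $\Delta_k=\sum_{t\in W_k}\EE[d_t\mid\cF_t]$. Then $\EE[\sum_t\lambda_tc_t^*-\theta B]=\EE[\theta\sum_k\Delta_k]$, so
\[
\EE\Pi\le\EE\Big(\sum_k\Delta_k\Big)^++\sqrt T.
\]

\emph{The variance of a window.} The $d_t$ sum to zero on each window. Hence the $\Delta_k$ are martingale differences for $(\cF_{kw})_k$, where $\cF_0$ is trivial, and $|\Delta_k|\le w$. Fix $k$ and condition on $\cF_{(k-1)w}$. Let $Y_t=\EE[\Delta_k\mid\cF_t]$, and let $\bar Y$ be its average over $W_k$. The $s$th increment of $Y$ in the window contributes to $\EE\sum_t(Y_t-\bar Y)^2$ with weight $(s-1)(w-s+1)/w\le w/4$. Also $\sum_{t\in W_k}d_t^2\le w\rho(1-\rho)$. By Cauchy--Schwarz,
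\[
\EE\Delta_k^2=\EE\sum_{t\in W_k}Y_td_t=\EE\sum_{t\in W_k}(Y_t-\bar Y)d_t\le\Big(\frac w4\,\EE\Delta_k^2\Big)^{1/2}\big(w\rho(1-\rho)\big)^{1/2}.
\]
So the conditional variance of $\Delta_k$ is at most $\sigma^2:=w^2\rho(1-\rho)/4$.

\emph{Comparison with a Gaussian.} Let $\Psi_v(x)=\EE(x+\sqrt v\,\zeta)^+$, where $\zeta$ is standard normal. Then $\Psi_v''\ge0$ and $|\Psi_v'''|\le1/v$. Second-order Taylor expansions of $\Psi_v(x+\Delta_k)$ and $\Psi_v(x+\sigma\zeta)$ give
\[
\EE[\Psi_v(x+\Delta_k)\mid\cF_{(k-1)w}]\le\Psi_{v+\sigma^2}(x)+w^3/v.
\]
Start from $x^+\le\Psi_{\sigma^2}(x)$ and apply this for $k=n,\dots,1$. The value of the game is then at most
\[
v^*:=\sigma\sqrt{(n+1)/(2\pi)}+H_nw^3/\sigma^2+\sqrt T=(1+o(1))\sqrt{\rho(1-\rho)wT/(8\pi)}.
\]

\emph{The algorithm.} Take a rule with $\Pi\le v^*$ against every opponent. By linearity, this bound holds for all $c^*\in\mathcal C$. Ignore the budget for now. Restart $\alg_P$ in each window with $\eta=\min\{1/2,\sqrt{|A|\ln w/w}\}$, and feed it the losses $\lambda_tc_t(a_t)-r_t(a_t)$. Feed the rule a Bernoulli variable $z_t$ of mean $c_t(a_t)$. Let $y=\sum_tc_t(a_t)$, so that $\EE|y-\sum_tz_t|\le\sqrt T$.

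The benchmark's costs are dominated coordinatewise by a point of $\mathcal C$. So Lemma~\ref{lem:primal} and the bound on $\Pi$ give
\[
\opt-\EE\sum_tr_t(a_t)+\EE(y-B)^+\le v^*+O\big(\sqrt{|A|nT\ln w}\big).
\]
Switching to $\perp$ once spending exceeds $B-1$ loses at most $(y-B)^++1$. The error terms are $o(\sqrt{wT})$ by assumption.
\end{proof}

\section{The Primal Algorithm}\label{app:primal}

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
Let $D(x,x')=\sum_a\big(x(a)/x'(a)-1-\ln(x(a)/x'(a))\big)$, and let $x_1$ be uniform. Draw $a_t\sim x_t$ and form the unbiased estimate $\hat\ell_t(a)=\ell_t(a)\mathbf 1\{a=a_t\}/x_t(a)$. Let $x_{t+1}$ minimize $\eta\langle x,\hat\ell_t\rangle+D(x,x_t)$ over $\Delta(A)$. For every $v$ in the relative interior of $\Delta(A)$, optimality of $x_{t+1}$ gives
\[
\eta\langle x_t-v,\hat\ell_t\rangle\le D(v,x_t)-D(v,x_{t+1})+\big[\eta\langle x_t-x_{t+1},\hat\ell_t\rangle-D(x_{t+1},x_t)\big].
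\]
With $z=\eta\ell_t(a_t)\in[-\frac12,\frac12]$, the bracket is at most
\[
\sup_{s>0}\{z(1-s)-(s-1-\ln s)\}=z-\ln(1+z)\le z^2.
\]
Take $v=(1-1/w)x+x_1/w$. Then $D(v,x_1)\le|A|\ln w$, and replacing $v$ by $x$ changes the total loss by at most $2$. Summing over $t$ and taking expectations proves the lemma.
\end{proof}

\end{document}
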